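# Necessary and Sufficient Conditions for the S-Lemma with Many Constraints and No Partial Slater Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one nonzero quadratic constraint, the S-lemma holds for every quadratic objective only under the Slater condition, whereas its regularized form needs only feasibility. We study both forms for feasible systems of any finite number of quadratic inequalities. If either form holds for every objective, we show that each irreducible component of the Zariski closure of the feasible set is an affine subspace with a relative Slater point, or a variety of minimal degree all of whose real points are feasible. We then characterize both forms for all systems that violate a partial Slater condition. These include all systems whose feasible set is algebraic or contains no segment. The homogenized feasible set must be a 2-regular variety with independent cones over finite sets attached, and finitely many test objectives then decide the question. As an application, we determine the real algebraic sets over which finitely many valid quadratic inequalities close the Lagrangian duality gap for every quadratic objective.

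**Key Words.** S-lemma, regularized S-lemma, Slater condition, Lagrangian duality, rank-one generated cones, varieties of minimal degree.

**AMS subject classification.** 90C20, 90C22, 90C46, 14P05.

## 1 Introduction

Let $g_1,\dots,g_m$ be quadratic functions on $\mathbb R^n$ whose feasible set $\Omega=\{x: g_i(x)\le0,\ i=1,\dots,m\}$ is nonempty. For a quadratic function $f$, the S-lemma is the equivalence

$$f\ge0\text{ on }\Omega\iff(\exists\lambda\in\mathbb R^m_+)(\forall x)\ \ f(x)+\sum_i\lambda_ig_i(x)\ge0,\tag{1}$$

and the regularized S-lemma is the equivalence

$$f\ge0\text{ on }\Omega\iff(\forall\epsilon>0)(\exists\lambda\in\mathbb R^m_+)(\forall x)\ \ f(x)+\sum_i\lambda_ig_i(x)+\epsilon(\|x\|^2+1)\ge0.\tag{2}$$

For $m=1$, the Slater condition implies (1); see [16]. Jeyakumar, Huy and Li [13] proved that, for a single constraint $g\not\equiv0$, this condition is also necessary for (1) to hold for every $f$. They also proved that (2) holds without it.

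Neither result extends as it stands to several constraints. The equivalence (2) can fail, and (1) can hold for every $f$ without a Slater point, as it does for the pair $g\le0$, $-g\le0$ describing a sphere [17]. Validity of (2) for every $f$ requires the semidefinite relaxation to be generated by rank-one matrices. Argue, Kılınç-Karzan and Wang [2] characterized this property for two inequalities, and sufficient conditions for more inequalities appear in [2, 3]. Recent S-lemmas for systems [11, 12] rest on hidden convexity. For systems of *equations*, Blekherman, Smith and Velasco [6] and Blekherman, Sinn and Velasco [5] showed that the property characterizes 2-regular, or *small*, varieties; see also [10]. Their theorems do not cover additional inequalities, even valid ones that leave $\Omega$ unchanged. Such inequalities matter: finitely many of them make the relaxation exact over any finite set, as in binary quadratic programming [15].

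In this paper, we allow any number of inequalities. We say that the *partial Slater condition* holds if there are an affine subspace $A\not\subseteq\Omega$ and $x_0\in A$ such that each $g_i$ either vanishes identically on $A$ or satisfies $g_i(x_0)<0$. Equivalently, $\Omega$ contains a nontrivial segment but not the whole straight line through it. For $m=1$ and $\Omega\ne\mathbb R^n$, this is the Slater condition. It fails whenever $\Omega$ is a real algebraic set, and whenever $\Omega$ lies on a sphere.

Our main result, Theorem 5.2, determines all systems that violate this condition and satisfy (1), or (2), for every $f$. Their homogenized feasible sets have the form

$$Y\cup(F_1+Z_1)\cup\dots\cup(F_s+Z_s),$$

where $Y$ is small, the $Z_j$ are subspaces of $Y$, the $F_j$ are projectively finite, and the spans of $Y,F_1,\dots,F_s$ are independent. The case $m=1$ gives the two results of [13] on the failure of the Slater condition. We do not classify systems that satisfy the partial Slater condition. For those, Theorem 3.1 gives a necessary condition.

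The new part is the necessity of this form; sufficiency combines [5] with extension and gluing operations like those in [10]. Our proof uses the fact that, among finitely many constraints, those active at a generic point of a component vanish on the whole component. We combine this with rank-two tests in the spirit of [2], projections from points of a variety as in [4, 6], and Anderson's shorted operator [1].

Section 2 collects notation and background. Section 3 treats curved components of the feasible set, and Section 4 treats unions of subspaces. Section 5 proves the characterization and applies it to Lagrangian duality.

## 2 Preliminaries

Let $V$ be a Euclidean space. We write $S_+$ for its cone of positive semidefinite matrices and $Q\cdot X$ for the trace inner product. A symmetric matrix $Q$ is identified with the forms $Q(x)=x^TQx$ and $Q(x,y)=x^TQy$. A linear map $\pi$ acts on matrices by $X\mapsto\pi X\pi^T$. We use the following standard fact: if $\pi$ is the quotient map by $\operatorname{span}\{v_1,\dots,v_r\}$ and the image of $X$ is positive definite, then $X+t\sum v_jv_j^T\succ0$ for large $t$.

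A *projective set* is a nonempty closed set $K\subseteq V$ with $\mathbb RK=K$. Its *points* and *lines* are the subspaces of dimension one and two that it contains. We represent a point by any nonzero vector in it, and call $K$ *finite* if it has finitely many points. The convex cone

$$C(K)=\Big\{\sum_jx_jx_j^T:x_j\in K\Big\}$$

is closed. The vectors $x_j$ span the range of their sum, and their number can be bounded in terms of $\dim V$. We call $K$ *lossless* if there are finitely many forms $Q_i$, called its *constraints*, such that

$$C(K)=\{X\succeq0:Q_i\cdot X\ge0\ \ \forall i\}.\tag{3}$$

In this case $K=\{x:Q_i(x)\ge0\ \forall i\}$.

The *components* of $K$ are the real loci $Y$ of the irreducible components $Y_{\mathbb C}$ of its complex Zariski closure. The set $K\cap Y$ is Zariski dense in $Y_{\mathbb C}$. We call $K$ *algebraic* if it contains all its components. A component is *curved* if it is not a subspace. A *vertex* of $Y$ is a vector $w$ with $Y+\mathbb Rw\subseteq Y$; the vertices form a subspace contained in $Y$. Put $W(Y)=\operatorname{span}\{yy^T:y\in Y\}$.

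If $K$ is lossless, a point $u\in K\cap Y$ is *generic* if it lies on no other component and every constraint that vanishes at $u$ vanishes on $Y$. Generic points are Zariski dense in $Y_{\mathbb C}$. For generic $u$,

$$X\in C(K),\ E\in W(Y)\ \Longrightarrow\ Q_i\cdot(X+E+tuu^T)\ge0\ \text{ for all }i\text{ and all large }t.\tag{4}$$

Indeed, each constraint either annihilates $E$ or is positive at $u$.

A *circuit* in a family of nonzero vectors is a minimal dependent subfamily. Being equal or lying in a common circuit is an equivalence relation, and the spans of its *classes* are independent [14]. A family with one class is *connected*. We apply these notions to sets of points by choosing one vector for each point.

For $f(x)=x^TAx+a^Tx+\alpha$, put

$$H_f=\begin{pmatrix}A&a/2\\a^T/2&\alpha\end{pmatrix},\qquad K_\Omega=\overline{\{t(x,1):x\in\Omega,\ t\in\mathbb R\}}\subseteq\mathbb R^{n+1}.$$

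**Lemma 2.1** *The equivalence (2) holds for every quadratic $f$ if and only if $K_\Omega$ is lossless with constraints $-H_{g_i}$.*

**Proof.** The left side of (2) says that $H_f$ lies in the dual cone of $C(K_\Omega)$. The right side says that $H_f$ lies in the closure of $S_++\operatorname{cone}\{-H_{g_i}\}$. This closure is the dual cone of $\{X\succeq0:H_{g_i}\cdot X\le0\ \forall i\}$. The bipolar theorem completes the proof. $\square$

An irreducible projective variety of codimension $e$ in its span has *minimal degree* if its degree is $e+1$. The nonlinear examples are quadric hypersurfaces, rational normal scrolls, the Veronese surface, and cones over these [8].

**Lemma 2.2** (see [8, 9]) *Let $Y_{\mathbb C}$ be an irreducible projective variety of codimension $e$ in its span.*

(a) *If $e\ge2$, the closure of its projection from a general point of $Y_{\mathbb C}$ has codimension $e-1$ and degree $\deg Y_{\mathbb C}-1$.*

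(b) *If $Y_{\mathbb C}$ has minimal degree, then it is cut out in its span by quadrics, and the quadrics on the span that vanish on it form a space of dimension $\binom{e+1}2$.*

An algebraic projective set is *small* if its components have minimal degree and can be ordered as $Y_1,\dots,Y_k$ so that, for $j\ge2$,

$$(Y_1\cup\dots\cup Y_{j-1})\cap Y_j=\operatorname{span}(Y_1\cup\dots\cup Y_{j-1})\cap\operatorname{span}Y_j.$$

We count $\{0\}$ as small. By [7], smallness is equivalent to 2-regularity of the Zariski closure. If one component of a small set spans the whole space, then it is the only component.

**Lemma 2.3** (Blekherman, Sinn and Velasco [5]) *An algebraic projective set $Y$ is small if and only if every quadratic form that is nonnegative on $Y$ agrees on $Y$ with a positive semidefinite form.*

We need two consequences.

**(S1)** *If $C(Y)=S_+\cap W$ for a linear space $W$, then $Y$ is small.* Indeed, $Y=\{y:yy^T\in W\}$ is algebraic. After restriction to $\operatorname{span}Y$, the space $W$ contains a positive definite matrix, so the dual cone of $C(Y)$ is $S_++W^\perp$.

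**(S2)** *If $Y_1,Y_2$ are small and $\operatorname{span}Y_1\cap\operatorname{span}Y_2\subseteq Y_1\cap Y_2$, then $Y_1\cup Y_2$ is small.* This follows because positive semidefinite forms on two subspaces that agree on the intersection can be *glued* to a positive semidefinite form on the sum. To do so, write them as $\|\phi_1x\|^2$ and $\|\phi_2x\|^2$ with a common target space, and compose $\phi_2$ with an isometry so that the maps agree on the intersection.

**Lemma 2.4** *Let $K$ be lossless.*

(a) *If $U$ is a subspace and $\mathcal I$ is a set of constraints, then $\{x\in K\cap U:Q(x)=0\ \forall Q\in\mathcal I\}$ is lossless in $U$.*

(b) *Let $\pi$ be the quotient map by a point $v$ of $K$. Then $\overline{\pi K}$ is lossless. It is small if every constraint that vanishes at $v$ vanishes on $K$.*

**Proof.** For (a), restrict the constraints to $U$ and add $-Q$ for $Q\in\mathcal I$.

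For (b), we may assume that $K$ spans $V$, so that $C(K)$ contains some $X^\circ\succ0$. Let $P$ be the polyhedral cone defined by the constraints that vanish at $v$. Clearly $C(\overline{\pi K})\subseteq S_+\cap\pi P$. Conversely, let $X\in P$ have a positive semidefinite image. For each $\epsilon>0$ and large $t$, the matrix $X+\epsilon X^\circ+tvv^T$ lies in $C(K)$ by (3). Projecting and letting $\epsilon\to0$ gives

$$C(\overline{\pi K})=S_+\cap\pi P,$$

and $\pi P$ is polyhedral. Under the additional assumption, we may add the negatives of the constraints that vanish at $v$. Then $P$ is a linear space and (S1) applies. $\square$

## 3 Curved Components and the Slater Condition

In this section, we show that losslessness leaves very few possibilities for a curved component. In the three lemmas below, $K$ is lossless and spans $V$, and $Y$ is a curved component. We write $\Lambda=\operatorname{span}Y$, let $e\ge1$ be the codimension of $Y$ in $\Lambda$, and let $\mathcal I$ be the set of constraints that vanish on $Y$.

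**Lemma 3.1** *The component $Y$ has minimal degree and is contained in $K$. Moreover, $Y=\{x\in\Lambda:Q(x)=0\ \forall Q\in\mathcal I\}$.*

**Proof.** Denote the last set by $Y'$, so that $Y\subseteq Y'$. We first show that $Y'\subseteq K$.

Suppose that $w\in Y'\setminus K$, and let $u\in Y$ be generic. By (3), $ww^T+tuu^T\in C(K)$ for large $t$. Each $Q\in\mathcal I$ annihilates this matrix and is nonnegative on $K$, so all vectors in its decomposition lie in $K\cap Y'$. One of them is a multiple of neither $u$ nor $w$. Thus each $Q\in\mathcal I$ has three zeros on the line $\operatorname{span}\{u,w\}$ and vanishes on it. The points of this line near $u$ then lie in $K$, and hence in $Y$. So the whole line lies in $Y$. Since generic points are Zariski dense, $w$ is a vertex of $Y$.

Thus every element of $Y'\setminus K$ is a vertex. Choose $y\in Y$ that is not a vertex. For $\epsilon\neq0$, the vector $w+\epsilon y\in Y$ is not a vertex and so lies in $K$. As $K$ is closed, $w\in K$, a contradiction. Hence $Y'\subseteq K$.

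*Case 1: $e=1$.* Since $Y$ is a component, $Y'\ne\Lambda$, and some $Q\in\mathcal I$ is nonzero on $\Lambda$. The irreducible nonlinear hypersurface $Y_{\mathbb C}$ must be the quadric $Q=0$. Both remaining assertions follow.

*Case 2: $e\ge2$.* Choose a generic smooth point $u\in Y$ that is not a vertex and to which Lemma 2.2(a) applies. Let $\pi$ be the quotient by $u$, and let $\widetilde Y$ be the Zariski closure of $\pi Y_{\mathbb C}$. By Lemma 2.4, $\overline{\pi Y'}$ is small. Note that a real line through $u$ on which $\mathcal I$ vanishes, and which lies in $\Lambda$, lies in $K$ and therefore in $Y$.

Choose a generic $u'\in Y$ with $\operatorname{span}\{u,u'\}\not\subseteq Y$. The complexification of this line meets no other complex component of $Y'$, since that would give a third common zero of $\mathcal I$. Those components avoid $u$, so their images under $\pi$ are Zariski closed, and these images avoid $\pi u'$. Therefore $\widetilde Y$ is a complex component of $\overline{\pi Y'}$. It spans the quotient of $\Lambda$, so it is the only component. It has minimal degree, and so does $Y$ by Lemma 2.2(a).

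Finally, suppose that $w\in Y'\setminus Y$. Since $\pi w\in\widetilde Y$, the line through $u$ and $w$ is tangent to $Y_{\mathbb C}$ at $u$ or meets it again. Each $Q\in\mathcal I$ then has three zeros on this line, counted with multiplicity. So the line lies in $Y$, a contradiction. $\square$

For $X\succeq0$, written in blocks with respect to $\Lambda\oplus\Lambda^\perp$, the *shorted operator* [1] is defined by

$$X=\begin{pmatrix}A&B\\B^T&G\end{pmatrix},\qquad\sigma(X)=A-BG^{+}B^T,$$

where $G^+$ is the pseudoinverse. We extend $\sigma(X)$ by zero. The matrix $X-\sigma(X)$ is positive semidefinite, and its range meets $\Lambda$ only in $0$.

**Lemma 3.2** *If $X\in C(K)$ and $Q$ is a quadratic form on $\Lambda$ that vanishes on $Y$, then $Q\cdot\sigma(X)=0$. In particular, $K\cap\Lambda=Y$.*

**Proof.** By Lemmas 3.1 and 2.2(a), projection from $e-1$ general points takes $Y_{\mathbb C}$ to an irreducible quadric hypersurface. So the forms that vanish on $Y$ and have these points in their kernel make up a space of dimension one.

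Choose general real points $u_0,\dots,u_e$ of $Y$, all generic. For $i<j$, let $Q_{ij}$ be a nonzero form that vanishes on $Y$ and has all $u_l$, $l\ne i,j$, in its kernel. Two general points of an irreducible quadric are not orthogonal, so $Q_{ij}(u_i,u_j)\ne0$. Hence $Q_{ij}(\sum x_lu_l)$ is a nonzero multiple of $x_ix_j$. By Lemma 2.2(b), the $Q_{ij}$ form a basis of the forms vanishing on $Y$. By symmetry, it suffices to treat $Q_{01}$.

Put $M=\operatorname{span}\{u_1,\dots,u_e\}$ and $X_0=\sum_{j=1}^eu_ju_j^T$. The forms $Q_{ij}$ show that the only points of $Y\cap M$ are $u_1,\dots,u_e$. Also, no nonzero form vanishing on $Y$ has $M$ in its kernel, since it would be a multiple of $Q_{01}$.

For matrices on $\Lambda$ near $X_0$, consider the Schur complement of the $M$-block. Its derivative at $X_0$ is the quotient map by $M$. By the preceding paragraph, this derivative maps $W(Y)$ onto all symmetric matrices on $\Lambda/M$. The implicit function theorem gives $E_t\in W(Y)$, with $E_t\to X_0$ as $t\downarrow0$, such that $E_t+t\sigma(X)$ has zero Schur complement. This matrix is then positive semidefinite of rank $e$. Let $M_t$ be its range. The matrix

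$$X_t=E_t+tX=\big(E_t+t\sigma(X)\big)+t\big(X-\sigma(X)\big)$$

is positive semidefinite, and its range meets $\Lambda$ in $M_t$. It satisfies the constraints in $\mathcal I$, and for small $t$ it satisfies the others because they are positive on $X_0$. Thus $X_t\in C(K)$.

Decompose $X_t$ into a bounded number of terms, and pass to a sequence $t\to0$ along which the vectors converge. The limits decompose $X_0$. They lie in $K\cap M$ and are zeros of $\mathcal I$, so they lie in $Y\cap M$ by Lemma 3.1. They also span $M$. Hence each $u_j$, $j\ge1$, is a limit of vectors $u_j(t)\in K\cap\operatorname{range}X_t$. Since $u_j$ lies on no other component, $u_j(t)\in Y$ for small $t$. It follows that $M_t=\operatorname{span}\{u_1(t),\dots,u_e(t)\}$.

Let $Q_t$ be a form of norm one on $\Lambda$ that vanishes on $Y$ and has $u_2(t),\dots,u_e(t)$ in its kernel. It vanishes on $M_t$, so it annihilates both $E_t+t\sigma(X)$ and $E_t$. Thus $Q_t\cdot\sigma(X)=0$. Every cluster point of $Q_t$ is a nonzero multiple of $Q_{01}$, which proves the first assertion.

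For the second, take $X=xx^T$ with $x\in K\cap\Lambda$ and use Lemma 2.2(b). $\square$

**Lemma 3.3** *If $K\ne Y$, then there are proper subspaces $V_1,V_2$ of $V$ such that*

$$K\subseteq V_1\cup V_2,\qquad V_1\cap V_2\subseteq Y\subseteq V_2,\qquad Y\not\subseteq V_1.$$

**Proof.** By Lemma 3.2, $K\setminus\Lambda\ne\emptyset$. Let $K_1$ be a class of the family $K\setminus\Lambda$, with dependence taken modulo $\Lambda$. Put $V_1=\operatorname{span}K_1$ and $V_2=\operatorname{span}(K\setminus K_1)\supseteq\Lambda$. Their images modulo $\Lambda$ are independent. So $V_2\ne V$ and $V_1\cap V_2=V_1\cap\Lambda$. It remains to prove that $V_1\cap\Lambda\subseteq Y$, which also gives $Y\not\subseteq V_1$.

Choose $w_1,\dots,w_k\in K_1$ that span $V_1$ and are connected modulo $\Lambda$. Write $w_j=a_j+b_j$ with $a_j\in\Lambda$ and $b_j\in\Lambda^\perp$. For positive weights $c_j$, put

$$G=\sum_lc_lb_lb_l^T,\qquad r_j=a_j-\Big(\sum_lc_la_lb_l^T\Big)G^{-1}b_j,$$

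where $G$ is inverted on the span of the $b_l$. Differentiation gives

$$\frac{\partial}{\partial c_j}\,\sigma\Big(\sum_lc_lw_lw_l^T\Big)=r_jr_j^T,\qquad\frac{\partial r_j}{\partial c_i}=-(b_i^TG^{-1}b_j)\,r_i.$$

Let $Q$ be a form on $\Lambda$ that vanishes on $Y$. Differentiating the identity of Lemma 3.2 twice, we obtain

$$Q(r_j)=0\quad\text{and}\quad(b_i^TG^{-1}b_j)\,Q(r_i,r_j)=0.$$

For $i\ne j$, the rational function $b_i^TG^{-1}b_j$ of $c$ is not identically zero. To see this, take a circuit containing $b_i$ and $b_j$, remove $b_j$, and extend the rest to a basis. With weights one on this basis and zero elsewhere, the function equals the coefficient of $b_i$ in $b_j$, which is nonzero.

Hence $Q(r_i,r_j)=0$ for all $i,j$. If $\sum\alpha_jw_j\in\Lambda$, then $\sum\alpha_jb_j=0$ and $\sum\alpha_jw_j=\sum\alpha_jr_j$. So $Q$ vanishes on $V_1\cap\Lambda$, and Lemma 2.2(b) gives $V_1\cap\Lambda\subseteq Y$. $\square$

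**Theorem 3.1** *(Necessary Condition for S-Lemma) Suppose that $\Omega\ne\emptyset$ and that (2) holds for every quadratic $f$. Then each component $Y$ of $K_\Omega$ satisfies one of the following:*

(a) *$Y$ is a subspace, and $A=\{x:(x,1)\in Y\}$ contains some $x_0$ with $g_i(x_0)<0$ for every $g_i$ that is not identically zero on $A$.*

(b) *$Y$ is a curved variety of minimal degree, and $Y\subseteq K_\Omega$.*

*If the partial Slater condition fails, then $K_\Omega$ is algebraic.*

**Proof.** By Lemma 2.1, $K_\Omega$ is lossless. For curved $Y$, apply Lemma 3.1 in $\operatorname{span}K_\Omega$. By the definition of $K_\Omega$, the last coordinate does not vanish identically on any component. So a linear component has a generic point $(x_0,1)$, which gives (a). If the partial Slater condition fails, then $A\subseteq\Omega$ in (a), and therefore $Y\subseteq K_\Omega$. $\square$

**Example 3.1** Let

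$$g_1=x_2-x_1^2,\quad g_2=x_3-x_1x_2,\quad g_3=x_1x_3-x_2^2,\quad g_4=-g_1-g_2-g_3.$$

Then $\Omega=\{(t,t^2,t^3):t\in\mathbb R\}$, and $K_\Omega$ is the twisted cubic, which has minimal degree. Every quadratic function vanishing on $\Omega$ is a nonnegative combination of the $g_i$. By Lemma 2.3, (1) holds for every $f$. In contrast, Theorem 3.1 shows that no finite system describing the arc $0\le t\le1$ satisfies even (2) for every $f$.

It remains to see how linear components can fit together.

## 4 Unions of Subspaces

In this section, $K$ is a lossless finite union of subspaces. By Lemma 2.4, the same is true of its sections by subspaces and of its quotients by spans of its points. A point of $K$ is *isolated* if it lies on no line of $K$. A *frame* is a circuit $C$ of points of $K$ such that $K\cap\operatorname{span}C$ is finite. A circuit of distinct points has at least three members.

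**Lemma 4.1** (a) *If the components through a point $v$ of $K$ span $V$, then $K+\mathbb Rv=K$.*

(b) *Let $\dim V=3$. Suppose that $K$ contains a line $\Lambda$ and points $a,b\notin\Lambda$ with $\operatorname{span}\{a,b\}\not\subseteq K$. Then $K$ is a union of lines through one point.*

**Proof.** (a) Every constraint is positive semidefinite on each component. So a constraint that vanishes at $v$ has $v$ in its kernel. Let $w\in K\setminus\mathbb Rv$ and $s\in\mathbb R$. By (3), $(w+sv)(w+sv)^T+tvv^T\in C(K)$ for large $t$. Comparing coefficients in a decomposition shows that $s$ is a convex combination of numbers $s'$ with $w+s'v\in K$. Since $s$ is arbitrary, there are infinitely many such $s'$. Hence $\operatorname{span}\{w,v\}\subseteq K$.

(b) Scale $a,b$ so that $a-b\in\Lambda$, and choose $w=(1-s)a+sb\notin K$ with $0<s<1$. Then

$$ww^T=(1-s)aa^T+sbb^T-s(1-s)(a-b)(a-b)^T.$$

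By (4), $ww^T+tuu^T\in C(K)$ for each generic $u\in\Lambda$ and large $t$. So $\operatorname{span}\{w,u\}$ contains a point of $K$ outside $\Lambda$. Different points $u$ give different points of $K$, because $w\notin K$. Thus $K$ contains a second line. Apply (a) at its intersection with $\Lambda$. $\square$

**Lemma 4.2** *No circuit of points of $K$ contains both an isolated and a non-isolated point.*

**Proof.** Suppose that $C$ is such a circuit, of least size $r+1$. Let $w\in C$ be isolated, let $p\in C$ be non-isolated, and put $R=\operatorname{span}C$.

If $K\cap R$ contained a line, then $R$ would be spanned by this line and $r-2$ points of $C\setminus\{w\}$. Expanding $w$ would give a circuit of size at most $r$ containing $w$ and a point of that line. So $K\cap R$ is finite.

Let $\Lambda$ be a line of $K$ through $p$, and put $K'=K\cap(R+\Lambda)$. Since $R$ is a hyperplane of $R+\Lambda$, the components of $K'$ have dimension at most two. Choose a third point $w'\in C$, and let $\pi$ be the quotient by the other $r-2$ points. Then $\pi K'$ meets the line $\pi R$ in a finite set containing the distinct points $\pi p,\pi w,\pi w'$.

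By Lemma 4.1(b), $\pi w$ lies on a line of $\pi K'$. This is the image of a line of $K'$, which meets $R$ in a point $a$ with $\pi a=\pi w$. The non-isolated point $a$ and the point $w$ thus lie in a circuit of size at most $r$, a contradiction. $\square$

**Lemma 4.3** *Let $C$ be a frame with span $R$, and let $\Lambda$ be a line of $K$ through a point of $C$. Then there is $v\in\Lambda\setminus R$ such that $K\cap(R+\Lambda)=(K\cap R)+\mathbb Rv$.*

**Proof.** We may assume that $V=R+\Lambda$, so that all components have dimension at most two. Write $C=\{w_0,\dots,w_r\}$. By Lemma 4.2, each $w_j$ lies on a line $\Lambda_j$ of $K$, and we take $\Lambda_0=\Lambda$. By Lemma 4.1(a), it suffices to show that these lines have a common point. For $r=2$, this follows from Lemma 4.1(b).

Let $r\ge3$. Perturb the hyperplane $R$ slightly and replace each $w_j$ by $R\cap\Lambda_j$. We may then assume that $C$ is still a frame and that each $w_j$ is generic in $\Lambda_j$.

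Fix distinct $i,j,k$, and let $\pi$ be the quotient by the points $w_l$ with $l\in J:=\{0,\dots,r\}\setminus\{i,j,k\}$. By Lemma 4.1(b), $\pi K$ is a union of at least three lines through a point $o$. We claim that $\pi\Lambda_l\subseteq\mathbb Ro$ for $l\in J$.

Suppose instead that $y\in\Lambda_l$ and $\pi y\notin\mathbb Ro$. In the cyclic order of the lines of $\pi K$, choose two consecutive lines that avoid $\pi y$. The product $h$ of their equations, suitably signed, is nonnegative on $\pi K$ and positive at $\pi y$. Choose $X\in C(K)$ whose image is positive definite and is a sum of terms from these two lines. For small $\epsilon>0$ and large $t$, the matrix

$$X-\epsilon yy^T+t\sum_{l'\in J}w_{l'}w_{l'}^T$$

is positive definite, and it lies in $C(K)$ by (4). Its inner product with $h\circ\pi$ is $-\epsilon h(\pi y)<0$. This contradiction proves the claim.

Consequently, $\pi^{-1}(\pi\Lambda_k)$ contains every $\Lambda_l$ with $l\ne i,j$, and it meets $R$ in $\operatorname{span}\{w_l:l\ne i,j\}$. Scale the vectors so that $\sum w_l=0$. Then $\sum x_lw_l$ lies in this span exactly when $x_i=x_j$. Given $a\ne b$, let $i,j$ range over the remaining indices. We obtain

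$$(\Lambda_a+\Lambda_b)\cap R\subseteq\operatorname{span}\{w_a,w_b\}.$$

So $\dim(\Lambda_a+\Lambda_b)\le3$, and the lines meet pairwise. They span a space of dimension $r+1\ge4$, and therefore have a common point. $\square$

**Lemma 4.4** *Suppose that $K$ spans $V$ and is not small. Then*

$$V=V_1\oplus\operatorname{span}F,\qquad K=(K\cap V_1)\cup(F+Z),$$

*where $Z\subseteq K\cap V_1$ is a subspace and $F$ is a finite connected projective set with $\dim\operatorname{span}F\ge2$.*

**Proof.** *Step 1: $K$ has a frame.* By (S1), some positive semidefinite matrix in $\operatorname{span}C(K)$ lies outside $C(K)$. The segment joining it to a relative interior point of $C(K)$ crosses the relative boundary at a positive definite matrix. A supporting functional there is a form $q\ge0$ on $K$, not identically zero on $K$, whose zeros in $K$ span $V$.

Choose $w\in K$ with $q(w)>0$ that is a combination of the least possible number of zeros $b_1,\dots,b_r\in K$ of $q$. Then $\{w,b_1,\dots,b_r\}$ is a circuit. Suppose that its span contains a line $\Lambda$ of $K$. If $q$ vanishes on $\Lambda$, then $w$ is a combination of one vector of $\Lambda$ and $r-2$ of the $b_j$, contrary to minimality. Otherwise $q$ vanishes at no more than one point of $\Lambda$. The $r$ coordinate hyperplanes of the basis $(b_j)$ all meet $\Lambda$ and have no common point. So one of them contains a point of $\Lambda$ where $q>0$, again contrary to minimality. Thus the circuit is a frame.

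*Step 2: choice of $Z$.* Choose a frame $C$, with span $R$, and a subspace $Z$ of largest possible dimension such that

$$R\cap Z=\{0\}\quad\text{and}\quad\mathbb Rw+Z\subseteq K\ \text{ for all }w\in C.$$

By Lemma 4.1(a),

$$K\cap(R+Z)=(K\cap R)+Z.\tag{5}$$

So we may replace $R$ by any other complement of $Z$ in $R+Z$, moving $C$ accordingly. Let $\pi$ be the quotient by $Z$. We claim that the points of $\pi C$ are isolated in $\pi K$.

Otherwise, after changing the complement, some $w\in C$ lies on a line of $K$ that is not contained in $R+Z$. Lemma 4.3 gives $v\notin R+Z$ with

$$K\cap(R+\mathbb Rv)=(K\cap R)+\mathbb Rv.\tag{6}$$

Let $z\in Z\setminus\{0\}$, put $U=R+\mathbb Rz+\mathbb Rv$, and choose $w'\in C\setminus\{w\}$. Project $K\cap U$ onto $R+\mathbb Rz$ along its point $w'+v$. The image contains $\operatorname{span}\{w,w'\}$, and it is invariant under $\mathbb Rz$ by Lemma 4.1(a). Hence $K\cap U$ contains a three-dimensional subspace.

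This subspace meets each of the hyperplanes $R+\mathbb Rz$ and $R+\mathbb Rv$ of $U$ in at least a line. By (5) and (6), it contains both $z$ and $v$. Thus $\operatorname{span}\{z,v\}\subseteq K$ for every $z\in Z$. Lemma 4.1(a) now shows that $K\cap(R+Z+\mathbb Rv)$ is invariant under $Z$. So $Z$ can be enlarged to $Z+\mathbb Rv$. This contradiction proves the claim.

*Step 3: the decomposition.* By Lemma 4.2, the class $\bar F$ of $\pi K$ containing $\pi C$ consists of isolated points, and so is finite. We show that $\pi^{-1}(\bar F)\subseteq K$.

Fix $w\in C$ and a point $\bar x\ne\pi w$ of $\bar F$, and take a circuit containing both. Lift its points other than $\pi w$ to $K$, and let $x$ be the lift of $\bar x$. The span of the lifts meets $Z$ only in $0$ and contains a lift $w''\in\mathbb Rw+Z\subseteq K$ of $\pi w$. These lifts and $w''$ form a frame. For $z\in Z\setminus\{0\}$, apply Lemma 4.3 to the line $\operatorname{span}\{w'',z\}$. It gives $v=z+\alpha w''$ with $\operatorname{span}\{x,v\}\subseteq K$. Since $\bar x$ is isolated, $\alpha=0$. Hence $\mathbb Rx+Z\subseteq K$.

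Finally, let $V_1$ be the preimage of the span of the other classes, and let $F$ be the image of $\bar F$ under a linear right inverse of $\pi$. $\square$

## 5 S-Lemma and Duality without the Partial Slater Condition

In this section, we combine the preceding results. A *normal form* of a projective set $K$ is a representation

$$K=Y\cup(F_1+Z_1)\cup\dots\cup(F_s+Z_s),\qquad s\ge0,\tag{7}$$

with the following properties:

- $Y$ is small, and each $Z_j$ is a subspace contained in $Y$;
- each $F_j$ is finite and connected, and $R_j=\operatorname{span}F_j$ has dimension at least two;
- the subspaces $\operatorname{span}Y,R_1,\dots,R_s$ are independent.

Its *test cone* is

$$T=\{H:H=0\text{ on }Y,\ \ H\ge0\text{ on }K\}.$$

This cone is polyhedral. Indeed, if $H$ vanishes on $Y$, then $H\ge0$ on $K$ means that $H(w,Z_j)=0$ and $H(w)\ge0$ for the finitely many points $w$ of each $F_j$.

**Lemma 5.1** *Let $F$ be finite and connected, with $\dim\operatorname{span}F\ge2$. Then each facet of $C(F)$ contains a matrix with range $\operatorname{span}F$.*

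**Proof.** Otherwise a nonzero linear form $\ell$ on $\operatorname{span}F$ vanishes on all points that generate the facet. All products $\ell\ell'$ then vanish on the facet, so they are proportional on $F$. Hence only one point of $F$ lies outside $\ker\ell$. This point belongs to no circuit, a contradiction. $\square$

**Lemma 5.2** *If $K$ has the normal form (7), then the cone of quadratic forms that are nonnegative on $K$ is $S_++T$.*

**Proof.** Let $H\ge0$ on $K$. By Lemma 2.3, $H$ agrees on $Y$ with a positive semidefinite form $P_0$ on $\operatorname{span}Y$. On $Z_j\oplus R_j$, write

$$H=\begin{pmatrix}A&B\\B^T&D\end{pmatrix},\qquad P_j=\begin{pmatrix}A&B\\B^T&B^TA^+B\end{pmatrix}.$$

For $w\in F_j$, nonnegativity on $Z_j+\mathbb Rw$ gives $A\succeq0$, $Bw\in\operatorname{range}A$ and $w^T(D-B^TA^+B)w\ge0$. Since $F_j$ spans $R_j$, it follows that $P_j\succeq0$. Also $H-P_j\ge0$ on $F_j+Z_j$, and $P_j=P_0$ on $Z_j$.

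Glue $P_0,\dots,P_s$ successively as in (S2), and extend the result to a form $P\succeq0$ on the whole space. Then $H-P\in T$. The reverse inclusion is clear. $\square$

**Theorem 5.1** *Let $K$ be an algebraic projective set. Then the following statements are equivalent:*

(i) *$K$ is lossless.*

(ii) *$K$ has a normal form.*

**Proof.** [(ii) $\Rightarrow$ (i)] By Lemma 5.2 and the bipolar theorem, generators of $T$ serve as constraints in (3).

[(i) $\Rightarrow$ (ii)] We first prove the following claim.

*Suppose that $K\subseteq V_1\cup V_2$ for subspaces $V_1,V_2$, and that $L=V_1\cap V_2$ lies in a component $\Gamma\not\subseteq V_1$ of $K$. If $K\cap V_1$ has a normal form with small part $Y_1$, then $L\subseteq Y_1$.*

Otherwise, $L$ contains some $p\in(F_j+Z_j)\setminus Z_j$. Choose a complement $R$ of $Z_j$ in $R_j+Z_j$ with $p\in R$. Then $K\cap R$ is linearly isomorphic to $F_j$. Some facet of $C(K\cap R)$ omits $pp^T$. By Lemma 5.1, this facet contains a matrix $X$ with range $R$. For small $\epsilon>0$, the matrix $X'=X-\epsilon pp^T$ is positive semidefinite and does not lie in $C(K)$.

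Choose a generic $u\in\Gamma\setminus V_1$, so that $u\in V_2$. By (4), for large $t$,

$$X'+tuu^T=\sum_ix_ix_i^T,\qquad x_i=y_i+\alpha_iu\in K,\quad y_i\in V_1.$$

If $\alpha_i=0$, then $y_i\in K$. If $\alpha_i\ne0$, then $x_i\in V_2$, so $y_i\in L\subseteq K$. Projecting along $u$ gives $X'=\sum y_iy_i^T\in C(K)$. This contradiction proves the claim.

We now use induction on the dimension of $V=\operatorname{span}K$. If $K$ is small, take $s=0$. Otherwise there are two cases.

*Case 1: $K$ has a curved component $\Gamma$.* By Lemma 3.1, $\Gamma$ is small, so $K\ne\Gamma$. Take $V_1,V_2$ from Lemma 3.3 and put $L=V_1\cap V_2$. By induction, $K\cap V_1$ and $K\cap V_2$ have normal forms, with small parts $Y_1$ and $Y_2$. The claim gives $L\subseteq Y_1$. The curved component $\Gamma$ lies in no subspace contained in $K$, so $L\subseteq\Gamma\subseteq Y_2$. By (S2), $Y_1\cup Y_2$ is small. Since $V_1\cap V_2=L\subseteq Y_1\cap Y_2$, the spans of the finite sets in both normal forms, together with $\operatorname{span}(Y_1\cup Y_2)$, are independent. This gives (7).

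*Case 2: $K$ is a union of subspaces.* Take $V_1,F,Z$ from Lemma 4.4. By induction, $K\cap V_1$ has a normal form with small part $Y_1$. Apply the claim with $V_2=\operatorname{span}F+Z$ and $\Gamma=\mathbb Rw+Z$, where $w$ is a point of $F$. It gives $Z\subseteq Y_1$, and adjoining $F+Z$ yields (7). $\square$

Given a normal form of $K_\Omega$, we call quadratic functions $f_1,\dots,f_k$ *test functions* if $H_{f_1},\dots,H_{f_k}$ generate $T$.

**Theorem 5.2** *(Characterization of S-Lemma and Regularized S-Lemma) Let $g_1,\dots,g_m$ be quadratic functions with $\Omega\ne\emptyset$, and suppose that the partial Slater condition fails. Then the following statements are equivalent:*

(i) *The regularized S-lemma (2) holds for every quadratic $f$.*

(ii) *$K_\Omega$ has a normal form, and each of its finitely many test functions satisfies the right side of (2).*

*The same equivalence holds with (1) in place of (2) in both statements. If $\Omega$ lies in no hyperplane, then all four statements are equivalent to:*

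(iii) *$K_\Omega$ has a normal form, and $T\subseteq\operatorname{cone}\{-H_{g_1},\dots,-H_{g_m}\}$.*

**Proof.** [(i) $\Rightarrow$ (ii)] The version of (i) for (1) implies the version for (2). So, in both versions, $K_\Omega$ is lossless and algebraic by Lemma 2.1 and Theorem 3.1. Theorem 5.1 gives a normal form. Its test functions are nonnegative on $\Omega$, so (i) applies to them.

[(ii) $\Rightarrow$ (i)] Let $f\ge0$ on $\Omega$. By Lemma 5.2, $f$ is the sum of a globally nonnegative quadratic function and a nonnegative combination of test functions. The functions satisfying the right side of (2) form a convex cone, as do those satisfying the right side of (1). So $f$ satisfies the required right side. The reverse implications in (1) and (2) always hold.

[(iii) $\Rightarrow$ (ii)] This is immediate in both versions.

[(i) $\Rightarrow$ (iii)] Here $K_\Omega$ spans $\mathbb R^{n+1}$ and, as shown above, has a normal form. Let $\rho_j$ be the projection onto $R_j$ along $\operatorname{span}Y$ and the other $R_l$. For $H\in T$, the form $H-\sum_jH\circ\rho_j$ vanishes on $K_\Omega$. Thus $T$ is generated by the forms that vanish on $K_\Omega$ and the forms $h\circ\rho_j$, where $h$ defines a facet of $C(F_j)$.

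By Lemma 5.1, the zeros in $K_\Omega$ of any such generator $H$ span $\mathbb R^{n+1}$. So there is $X\in C(K_\Omega)$ with $X\succ0$ and $H\cdot X=0$. By (i), for each $\epsilon>0$ there is $\lambda\ge0$ such that

$$P_\epsilon=H+\sum_i\lambda_iH_{g_i}+\epsilon I\succeq0.$$

Since $P_\epsilon\cdot X\le\epsilon\operatorname{Tr}X$, we have $P_\epsilon\to0$. Hence $H$ lies in the closure of $\operatorname{cone}\{-H_{g_i}\}$. This cone is finitely generated and therefore closed. $\square$

The next corollary shows how the results of [13] for one constraint arise from Theorem 5.2.

**Corollary 5.1** ([13, Theorems 3.1 and 4.1]) *Let $m=1$ and $\Omega\ne\emptyset$. Suppose that $g=g_1$ is not identically zero and has no Slater point. Then (2) holds for every quadratic $f$, and (1) fails for some quadratic $f$.*

**Proof.** Here $H_g\succeq0$ and $\Omega$ is an affine subspace. Thus $K_\Omega=\ker H_g$ is small, and $T$ consists of the forms that vanish on it. If $H\in T$, then $H+\epsilon I$ is positive definite on $\ker H_g$, so $H+\epsilon I+\lambda H_g\succeq0$ for large $\lambda$. Theorem 5.2 gives (2).

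Let $f$ be a nonzero affine function that vanishes on $\Omega$. For every $\lambda$, the function $f+\lambda g$ is zero on $\Omega$ and has a nonzero gradient there. So (1) fails. $\square$

We close with the problem of minimizing a quadratic function over a set defined by polynomial equations, when any finite number of valid quadratic inequalities may be used in the dual.

**Theorem 5.3** *(Characterization of Lagrangian Duality) Let $\Omega\subseteq\mathbb R^n$ be a nonempty real algebraic set. Then the following statements are equivalent:*

(i) *There is a finite system of quadratic inequalities $g_i\le0$ with solution set $\Omega$ such that, for every quadratic $f$,*

$$\inf_{x\in\Omega}f(x)=\sup_{\lambda\ge0}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_i\lambda_ig_i(x)\Big\}.$$

(ii) *There is such a system for which the supremum is always attained.*

(iii) *$K_\Omega$ has a normal form.*

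**Proof.** [(ii) $\Rightarrow$ (i)] This is clear.

[(i) $\Rightarrow$ (iii)] If $f\ge0$ on $\Omega$ and $\epsilon>0$, then $f+\sum\lambda_ig_i\ge-\epsilon$ for some $\lambda\ge0$. So (2) holds for every $f$. The partial Slater condition fails because $\Omega$ is algebraic, and Theorem 5.2 applies.

[(iii) $\Rightarrow$ (ii)] Let the $g_i$ be the negatives of the test functions. By Lemma 5.2, the forms $-H_{g_i}$ are constraints for $K_\Omega$. So the solution set is $\Omega$, and the same lemma gives (1) for every $f$. If $r=\inf_\Omega f$ is finite, apply (1) to $f-r$ and use weak duality. If $r=-\infty$, weak duality shows that every $\lambda\ge0$ attains the supremum. $\square$

**Example 5.1** Let $\Omega_1=\{0,1\}^2\times\mathbb R$, with coordinates $(x_1,x_2,y)$. Then $K_{\Omega_1}=F+Z$, where $Z$ is the $y$-axis and $F$ is a circuit of four points. This is a normal form with $Y=Z$. The system

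$$\pm(x_i^2-x_i)\le0\ \ (i=1,2),\qquad -ab\le0\ \ \big(a\in\{x_1,1-x_1\},\ b\in\{x_2,1-x_2\}\big)$$

satisfies Theorem 5.2(iii).

Now allow $y\ne0$ only when both binary variables equal one:

$$\Omega_2=\{(x,y)\in\Omega_1:y(1-x_1)=y(1-x_2)=0\}.$$

In $K_{\Omega_2}$, the circuit $F$ has three isolated points and one non-isolated point. By Lemma 4.2, $K_{\Omega_2}$ is not lossless. Thus every finite quadratic description of $\Omega_2$ has a duality gap for some quadratic objective.
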